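# Sharp limits on recursive feasibility for a semidefinite-programming-based online controller of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the time-varying semidefinite programs (SDPs) proposed by Dai for online nonlinear control remain feasible. Suppose the state-dependent matrices stay within $\epsilon$ of a stabilizable linearization and the cost budget exceeds its LQR cost. We show that the programs remain feasible for order $1/\epsilon$ steps, and for all time near the origin under a Dini condition. A planar system shows that both guarantees are sharp for every budget. It disproves the all-time feasibility condition proposed with the scheme, and its state diverges when the budget is removed. For almost every linearization, the answer depends on the LQR poles. If no pole is real, a sufficiently small nonlinearity never causes infeasibility. Otherwise, the guarantees improve to order $1/\epsilon^2$ steps and a square-Dini condition. These are sharp for budgets in an interval above the LQR cost, and for all budgets on an open set of linearizations.

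## I. Introduction

A common way to control a nonlinear system is to write it as $x_{t+1}=A(x_t)x_t+B(x_t)u_t$ and solve an LQR problem for the frozen matrices at each step [2]. This alone does not certify stability. Dai [1] therefore solves each LQR problem as an SDP with two added constraints. The new Lyapunov function may not exceed the previous one at the current state, and the cost may not exceed a budget $\bar\gamma$. Stability follows provided that every program is feasible.

The scope of the method thus depends on recursive feasibility. The first constraint lets errors accumulate: a certificate enlarged at one step restricts all later ones. We ask how fast this accumulation can be.

*Related work.* The closest results are in [1]. Its Proposition 4 gives feasibility one step ahead by scaling the previous solution, an argument drawn from [3]. Its Proposition 5 asserts feasibility for all time whenever an offline robust linear matrix inequality (LMI) has a solution. Frozen SDPs also appear in [4], [5]. The schemes in [6], [7] obtain recursive feasibility by keeping a robust solution available to every program, which the online SDP of [1] does not do.

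Examples of nonrobust predictive controllers are given in [8]. The distinction between summable and square-summable perturbations is classical for linear difference equations [9]. One of our constructions adapts the second-order maneuvers of nonholonomic control [10]. We know of no earlier result that quantifies the loss of feasibility in the scheme of [1].

*Contribution.* We prove matching positive and negative results in state dimension $n\ge2$, for the identity weights used in [1] and budgets above the LQR cost $\gamma_*$ of the linearization. In the table, the lifespan is the worst-case number of feasible steps under nonlinearities of small size $\epsilon$. The function $\omega$ bounds the variation of $(A(x),B(x))$ at the origin.

| Linearization | Lifespan | Local feasibility for all time is guaranteed exactly when | Budgets |
|---|---|---|---|
| Worst case | $\Theta(\epsilon^{-1})$ | $\int_0^1\omega(r)\,dr/r<\infty$ | all |
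| Generic, with a real LQR pole | $\Theta(\epsilon^{-2})$ | $\int_0^1\omega(r)^2\,dr/r<\infty$ | $\bar\gamma<\Gamma$ |
| Generic, with no real LQR pole | $\infty$ | always | all |

Here $\Gamma>\gamma_*$ depends only on the linearization, and $\Gamma=\infty$ on an open set in every dimension. The positive half of the second row holds for all budgets.

In particular, [1, Prop. 5] is false as stated, and no larger budget repairs it. The conditional stability theorem of [1] is not affected.

*Outline.* Section II states the problem. Section III treats the worst case, and Section IV treats generic linearizations. Section V examines an analytic example, and Section VI concludes. The propositions are proved in the Appendix.

## II. Preliminaries and problem statement

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The standard basis vectors are $e_i$, and $x(i)$ is the $i$th entry of $x$. Positive constants $c,C$ may change from line to line.

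A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Set
$$\Omega_k(r)=\int_0^r\omega(s)^k\,\frac{ds}{s}.$$
The modulus is *Dini* if $\Omega_1(1)<\infty$ and *square-Dini* if $\Omega_2(1)<\infty$.

### B. The SDP and its optimality conditions

For $Z=[A\ B]$ and $z\in\mathbb R^n$, let $\mathrm{SDP}(Z,z)$ be the problem of minimizing $\gamma(K,P)=\operatorname{tr}P+\operatorname{tr}KPK^\top$ subject to
$$P\succeq I,\qquad (A+BK)P(A+BK)^\top\preceq P-I,\tag{1}$$
and $P\succeq zz^\top$. It is convex in $(KP,P)$. If $Z$ is stabilizable, it is feasible by scaling $P$, and the minimum is attained. For $z=0$ it is the LQR problem.

For a symmetric $\Lambda$, consider the equations
$$\begin{gathered}A=(I+BB^\top S)F,\qquad S=I-\Lambda+F^\top(S+SBB^\top S)F,\\ P=I+FPF^\top,\qquad K=-B^\top SF,\qquad S,P\succ0.\end{gathered}\tag{2}$$
These are the Riccati and Gramian equations for the state weight $I-\Lambda$, written in terms of the closed-loop matrix $F=A+BK$. We allow $I-\Lambda$ to be indefinite.

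**Proposition 1.** Let (2) hold.

(a) Every $(K',P')$ satisfying (1) obeys
$$\gamma(K',P')\ge\operatorname{tr}S+\langle\Lambda,P'\rangle+\|K'-K\|^2,\tag{3}$$
with equality at $(K,P)$.

(b) The pair $(K,P)$ is the unique minimizer of $\mathrm{SDP}(Z,z)$ if, for some $\mu\ge0$,
$$\Lambda=\mu P^{-1}zz^\top P^{-1},\quad z^\top P^{-1}z\le1,\quad \mu(1-z^\top P^{-1}z)=0.\tag{4}$$

*Proof.* See Appendix A. ∎

### C. Problem formulation

A *plant* is a system
$$x_{t+1}=A(x_t)x_t+B(x_t)u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad n\ge2,$$
where $Z(x)=[A(x)\ B(x)]$ is continuous and $A(x)x$ is continuously differentiable. Its *linearization* $\bar Z=[\bar A\ \bar B]=Z(0)$ is assumed stabilizable. We denote the solution of (2) at $(\bar Z,\Lambda=0)$ by $S_*,F_*,K_*,P_*$, and its cost by $\gamma_*$. Throughout, $\bar\gamma>\gamma_*$. Note that $\gamma_*\ge n\ge2$.

The scheme of [1] applies $u_t=K_tx_t$, where $(K_t,P_t)$ minimizes $\mathrm{SDP}(Z_t,z_t)$ with
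$$Z_t=Z(x_t),\qquad z_0=0,\qquad z_t=\frac{x_t}{(x_t^\top P_{t-1}^{-1}x_t)^{1/2}}\quad(t\ge1).$$
We set $z_t=0$ if $x_t=0$. The constraint $P_t\succeq z_tz_t^\top$ is the coupling condition
$$x_t^\top P_t^{-1}x_t\le x_t^\top P_{t-1}^{-1}x_t.\tag{5}$$

Let $\gamma_t$ be the optimal value. The budget constraint $\gamma_t\le\bar\gamma$, imposed for $t\ge1$, does not change the minimizers while it can be met. We therefore define *runs* without it. A run *fails* at the first time the budgeted program is infeasible. Our positive results hold for any choice of minimizers, and in our examples the minimizers are unique.

**Definition 1.** Fix $\bar Z$ and $\bar\gamma$.

- The *lifespan* $T(\epsilon)$ is the earliest failure time over all runs of all plants with linearization $\bar Z$ and $\sup_x\|Z(x)-\bar Z\|\le\epsilon$.
- A modulus $\omega$ is *admissible* if every plant with $\|Z(x)-\bar Z\|\le\omega(|x|)$ has a neighborhood of the origin from which no run fails.

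The problem is to find the order of $T(\epsilon)$ as $\epsilon\to0$ and to characterize the admissible moduli. Along a run, we write $\epsilon_t=\|Z_t-\bar Z\|$.

## III. Worst-case linearizations

### A. A guarantee for every linearization

We first recall the decay estimate of [1, Thm. 2], in a form that needs no nonsingularity assumption (cf. [11, Lemma 4.3]). Let $q=(1-\bar\gamma^{-1})^{1/2}$, and suppose $\gamma_s\le\bar\gamma$ for $s<t$. Then $I\preceq P_s\preceq\bar\gamma I$, so (1) gives $\|P_s^{-1/2}(A_s+B_sK_s)P_s^{1/2}\|\le q$. Together with (5), this yields
$$|x_s|\le\sqrt{\bar\gamma}\,q^s|x_0|,\qquad s\le t.\tag{6}$$
We have $\log(1/q)\ge1/(2\bar\gamma)$ and $q\ge1/\sqrt2$. For a plant with modulus $\omega$, comparison with an integral therefore gives
$$\sum_{s\le t}\epsilon_s^k\le2\bar\gamma\,\Omega_k\big(\sqrt{2\bar\gamma}\,|x_0|\big).\tag{7}$$

**Theorem 1.** Let $\kappa=\gamma_*^{-1}-\bar\gamma^{-1}$. Then $T(\epsilon)\ge\kappa/(6\epsilon)-1$, and every Dini modulus is admissible. For a plant with modulus $\omega$, a run never fails and satisfies (6) for all time if
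$$12\bar\gamma\,\Omega_1\big(\sqrt{2\bar\gamma}\,|x_0|\big)\le\kappa.\tag{8}$$

*Proof.* We iterate the scaling argument of [1, Prop. 4]. Let $(K,P)$ satisfy (1) at $Z$ with cost $\gamma$, and let $\|Z'-Z\|\le d\le1$. The matrix $M=[I\ K^\top]^\top P\,[I\ K^\top]$ satisfies $\operatorname{tr}M=\gamma$ and $ZMZ^\top\preceq P-I$. Hence $\|ZM^{1/2}\|^2\le\gamma$, and
$$Z'MZ'^\top\preceq P-I+(2d+d^2)\gamma I\preceq P-(1-3d\gamma)I.$$
If $3d\gamma<1$, the pair $(K,P/(1-3d\gamma))$ satisfies (1) at $Z'$. Its reciprocal cost is $\gamma^{-1}-3d$, and enlarging $P$ respects (5).

Start from $(K_*,P_*)$ and use $\|Z_s-Z_{s-1}\|\le\epsilon_s+\epsilon_{s-1}$. By induction,
$$\gamma_t^{-1}\ge\gamma_*^{-1}-6\sum_{s\le t}\epsilon_s\ge\bar\gamma^{-1}$$
as long as $6\sum_{s\le t}\epsilon_s\le\kappa$. This proves the lifespan bound. Under (8), the condition propagates from each time to the next by (7). ∎

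### B. A planar system attaining the bounds

Given a modulus $\omega$, consider
$$x(1)^+=x(2)+\int_0^{x(2)}\omega(|s|)\,ds,\qquad x(2)^+=2x(1)+u.\tag{9}$$
Its natural representation is
$$A(x)=\begin{bmatrix}0&a\\2&0\end{bmatrix},\quad B=e_2,\quad a=1+\phi(|x(2)|),\quad \phi(r)=\frac1r\int_0^r\omega,$$
with $\phi(0)=0$. The function $\phi$ is nondecreasing, and $\omega(r/2)/2\le\phi(r)\le\omega(r)$. Thus (9) has modulus $\omega$. On the coordinate axes, its SDP can be solved exactly.

**Proposition 2.** Fix $a\ge1$, and let $z$ lie on a coordinate axis. There is a number $p_*(a)>1$ such that the unique minimizer is given by
$$P=\begin{bmatrix}1+a^2p&0\\0&p\end{bmatrix},\quad F=\begin{bmatrix}0&a\\\beta&0\end{bmatrix},\quad \beta=\sqrt{\frac{p-1}{1+a^2p}},$$
where $p$ is the least number $\ge p_*(a)$ for which $P\succeq zz^\top$. For $z=0$ and $a=1$, we have $\beta=\beta_0:=(7-\sqrt{33})/4\in(1/4,1/3)$. For $z=0$ and $a\le3/2$, we have $\beta\le\beta_0$.

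*Proof.* See Appendix B. ∎

**Theorem 2.** Let (9) start at $x_0=\xi e_1$, where $\Omega_1(|\xi|/8)\ge2$. Then $\gamma_t$ and $|x_t|$ tend to infinity geometrically, so the run fails for every budget. Moreover, for the linearization of (9) and every $\bar\gamma>\gamma_*$, we have $T(\epsilon)=\Theta(\epsilon^{-1})$, and a modulus is admissible if and only if it is Dini.

*Proof.* By Proposition 2, the state alternates between the axes. Write $x_{2k-1}=y_ke_2$ and $a_k=1+\phi(|y_k|)$. Let $p_k,\beta_k$ be the parameters of the minimizer at time $2k$, when $a=1$.

At time $2k-1$, condition (5) prevents the second diagonal entry of $P$ from decreasing. The first entry is therefore at least $1+a_k^2p_{k-1}$. At time $2k$, condition (5) prevents the first entry from decreasing. Hence
$$p_k\ge a_k^2p_{k-1},\qquad y_{k+1}=\beta_ka_ky_k,\qquad y_1=\beta_0\xi.\tag{10}$$

Let $\ell_k=-\log\beta_k=\operatorname{artanh}(1/p_k)$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\ell_{k-1}\ge a_k^2\ell_k$, so
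$$\ell_{k-1}-\ell_k\ge2\phi(|y_k|)\ell_k.$$
Define $r_1=|y_1|$ and $r_{k+1}=\beta_kr_k$. Then $r_k\le|y_k|$, and $r_k$ decreases to a limit $r_\infty$. It follows that
$$\int_{r_\infty}^{r_1}\phi(s)\frac{ds}s\le\sum_{k\ge1}\phi(r_k)\ell_k\le\frac{\ell_0}2<1.$$
On the other hand, $\int_0^{r_1}\phi(s)\,ds/s\ge\frac12\Omega_1(|\xi|/8)\ge1$. Thus $r_\infty>0$.

With $a_\infty=1+\phi(r_\infty)>1$, (10) now gives $p_k\ge a_\infty^{2k}$ and $|y_{k+1}|\ge r_\infty a_\infty^k$. Since $\gamma_{2k},\gamma_{2k+1}\ge p_k$ and $|x_{2k}|\ge|y_k|$, the first claim follows.

If $\omega$ is not Dini, the hypothesis holds for every $\xi\ne0$. Hence $\omega$ is not admissible.

For the lifespan, take $\omega(r)=\epsilon r^2/(1+r^2)$. Let $k=O(1/\epsilon)$ be the least integer with $(1+\epsilon/2)^{2k}>\bar\gamma$. By (10), $|y_j|\ge4^{-j}|\xi|$. For large $|\xi|$ we therefore have $a_j\ge1+\epsilon/2$ for all $j\le k$, and so $\gamma_{2k}>\bar\gamma$. Theorem 1 supplies the converse statements. ∎

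Theorem 2 also shows that the region of attraction estimate (8) has the right form. For a fixed budget, only the constants inside and outside $\Omega_1$ can be improved.

## IV. Generic linearizations

The LQR poles of the planar example are $\pm\sqrt{\beta_0}$, so the direction of the state can be periodic. We now show that excluding such degeneracies changes the exponent, but need not remove the failure.

For symmetric $N$ and $X$, define
$$\mathcal TN=\bar B^\top\Big(\sum_{k\ge0}(F_*^\top)^kNF_*^k\Big)F_*,$$
$$\mathcal R_{F,S}X=X-F^\top(X+X\bar B\bar B^\top S+S\bar B\bar B^\top X)F.$$
Up to an invertible factor, $\mathcal T$ is the sensitivity of the LQR gain to the state weight. The map $\mathcal R_{F,S}$ is the linearization in $S$ of the second equation in (2).

**Definition 2.** The pair $\bar Z$ is *regular* if the following hold.

- (R1) It is controllable.
- (R2) The eigenvalues of $F_*$ are simple and have nonzero real part. Two of them have equal modulus only if they are complex conjugates.
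- (R3) The map $\mathcal R_{F_*,S_*}$ is invertible.
- (R4) If $e$ is a real eigenvector of $F_*$ and $w=P_*^{-1}e$, then $\mathcal T(wv^\top+vw^\top)\ne0$ for all $v\ne0$.

**Proposition 3.** Lebesgue-almost every pair is regular.

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $\bar Z$ be regular and $\bar\gamma>\gamma_*$.

(a) If $F_*$ has no real eigenvalue, then $T(\epsilon)=\infty$ for all small $\epsilon$, and every modulus is admissible.

(b) If $F_*$ has a real eigenvalue, then $T(\epsilon)\ge c\epsilon^{-2}$ for all small $\epsilon$, and every square-Dini modulus is admissible.

(c) In case (b), there is $\Gamma(\bar Z)\in(\gamma_*,\infty]$ with the following property. If $\bar\gamma<\Gamma(\bar Z)$, then $T(\epsilon)=\Theta(\epsilon^{-2})$, and only square-Dini moduli are admissible. For each $n\ge2$ and $m\ge1$, there is a nonempty open set of pairs whose regular members fall under (b) and have $\Gamma=\infty$.

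The constants may depend on $\bar Z$ and $\bar\gamma$. We state the two ingredients and then prove the theorem.

### A. Upper bound on the cost

**Proposition 4.** Let $\bar Z$ be regular. Set $\chi=1$ if $F_*$ has a real eigenvalue, and $\chi=0$ otherwise. Along a run, define
$$\sigma_t=\max_{s\le t}\epsilon_s+\chi\sum_{s\le t}\epsilon_s^2.$$
There are $\eta_0,C>0$, depending only on $\bar Z$, such that $\sigma_t\le\eta_0$ implies $\gamma_t\le\gamma_*+C\sigma_t$.

*Proof.* See Appendix D. ∎

### B. Runs that exhaust the budget

A real pole produces a curve of certificates, each of which the scheme would keep forever on the linear plant. A small nonlinearity can move the scheme along this curve.

**Definition 3.** A *resting arc* is a $C^1$ family $(S^\theta,F^\theta,P^\theta,z^\theta,\mu^\theta)$, $\theta\in[0,1]$, of solutions of (2) and (4) at $\bar Z$ such that:

- $\mu^0=0$;
- $z^\theta$ is an eigenvector of $F^\theta$ with $z^{\theta\top}(P^\theta)^{-1}z^\theta=1$;
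- $F^\theta$ and $\mathcal R_{F^\theta,S^\theta}$ are invertible.

Let $\Gamma(\bar Z)$ be the supremum, over all resting arcs, of the cost at $\theta=1$.

**Proposition 5.** Suppose a resting arc has final cost greater than $\bar\gamma$. There are $h_*,C>0$ and $0<q_1<q_2<1$ for which the following holds.

Let $h_t\in(0,h_*]$ be nonincreasing with $\sum h_t^2=\infty$, and let $t_1$ be the first index with $\sum_{s<t_1}h_s^2\ge1$. Then there are an initial state of any prescribed positive norm and matrices $A_0,\dots,A_{t_1}$ such that the run with $Z_t=[A_t\ \bar B]$ is unique and satisfies
$$\|A_t-\bar A\|\le Ch_t,\qquad q_1\le\frac{|x_{t+1}|}{|x_t|}\le q_2,\qquad \gamma_{t_1}>\bar\gamma.$$

*Proof.* See Appendix E. ∎

**Proposition 6.** If $\bar Z$ is regular and $F_*$ has a real eigenvalue, then $\Gamma(\bar Z)>\gamma_*$. Moreover, $\Gamma(\bar Z)=\infty$ for every pair with invertible $\bar A$ that is sufficiently close to $Z^\circ=[2e_1e_1^\top\ \ e_1e_1^\top]$, whose second block is $n\times m$.

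*Proof.* See Appendix F. ∎

*Proof of Theorem 3.* The lifespan bounds in (a) and (b) follow from Proposition 4. For admissibility, suppose $\gamma_s\le\bar\gamma$ for $s<t$. Under the hypotheses of (a) or (b), the bounds (6) and (7) make $\sigma_t$ arbitrarily small when $|x_0|$ is small, uniformly in $t$. Proposition 4 then gives $\gamma_t\le\bar\gamma$, and induction completes the argument.

For (c), we realize the matrices of Proposition 5 by a time-invariant plant. Choose a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(1)=1$ and support in $(\sqrt{q_2},1/\sqrt{q_2})$. Set $B(x)=\bar B$ and
$$A(x)=\bar A+\sum_{t\le t_1}\varphi\big(|x|/|x_t|\big)(A_t-\bar A).\tag{11}$$
The summands are supported on disjoint annuli. Hence $A$ is smooth, $A(0)=\bar A$, and $A(x_t)=A_t$. Taking $h_t\equiv c\epsilon$ gives $T(\epsilon)\le C\epsilon^{-2}$.

If $\omega$ is not square-Dini, take
$$h_t=\min\{h_*,\ c\,\omega(q_1^{t+1}|x_0|)\}.$$
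Then $\sum h_t^2=\infty$ by comparison with $\Omega_2$. On the $t$th annulus, $|x|\ge q_1^{t+1}|x_0|$. For small $c$, (11) therefore satisfies $\|A(x)-\bar A\|\le\omega(|x|)$ and $|x|\,\|DA(x)\|\le C\omega(|x|)$.

Repeat the construction on disjoint annuli shrinking to the origin, and add the perturbations. The two bounds persist, so $A(x)x$ is $C^1$. This single plant has failing initial states arbitrarily close to the origin. The remaining claims follow from Proposition 6. ∎

*On the role of the dimension.* A real matrix of odd order has a real eigenvalue. Parts (b) and (c) therefore apply to almost every linearization of odd dimension $n\ge3$.

*On the offline condition.* For constant $B$, the LMI of [1, Prop. 5] is equivalent to
$$\begin{bmatrix}P-I-\varrho\Delta\Delta^\top&\bar AP+BY\\ *&P-\varrho^{-1}P^2\end{bmatrix}\succeq0,\qquad\varrho>0,\tag{12}$$
where $(A(x)-\bar A)(A(x)-\bar A)^\top\preceq\Delta\Delta^\top$. When this bound holds on all of $\mathbb R^n$, the proposition asserts that no run fails if $\bar\gamma\ge\operatorname{tr}P+\operatorname{tr}YP^{-1}Y^\top$.

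Fix $\eta>0$. For small $\epsilon$, (12) holds with $\Delta=\epsilon I$, $\varrho=1/\epsilon$, $P=(1+\eta)P_*$ and $Y=K_*P$. Indeed, as $\epsilon\to0$ its Schur complement tends to $\eta I$. The corresponding budget threshold is $(1+\eta)\gamma_*$. By Theorem 3(c), the assertion thus fails at every regular linearization with a real LQR pole.

## V. Case study

Take $\omega(r)=\epsilon r^2/(1+r^2)$ in (9), with $0<\epsilon\le1/2$. This gives the analytic plant
$$x(1)^+=(1+\epsilon)x(2)-\epsilon\arctan x(2),\qquad x(2)^+=2x(1)+u.$$
Its matrix $A(x)$ and its Jacobian are everywhere within $\epsilon$ of $\bar A$.

*The offline test is passed.* Choose $\Delta=e_1/2$, $\varrho=5$, $P=\operatorname{diag}(4,1)$ and $Y=[-8\ \ 0]$. The diagonal blocks of (12) are $\operatorname{diag}(7/4,0)$ and $\frac45I$, and the off-diagonal block is $e_1e_2^\top$. Since $\frac74\cdot\frac45\ge1$, (12) holds. Accordingly, [1, Prop. 5] predicts feasibility from every initial state whenever $\bar\gamma\ge21$.

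*Frozen LQR control is globally stabilizing.* Without (5), Proposition 2 applies with $z=0$ at every state. The product of two consecutive closed-loop matrices is diagonal, with positive entries at most $\frac32\beta_0<\frac12$.

*The coupled scheme fails.* Here $\Omega_1(r)=\frac\epsilon2\log(1+r^2)$, so Theorem 2 applies when $|\xi|\ge8e^{2/\epsilon}$. For $\epsilon=1/2$, the run from $(437,0)$ exhausts every budget. Without a budget, its state diverges although $x_t^\top P_t^{-1}x_t$ decreases at every step. On this plant, the instability is caused by the coupling constraint itself.

The gap in the proof of [1, Prop. 5] is that the offline solution satisfies (5) if it was also used at the previous step, whereas the scheme uses the minimizer. When the bound by $\Delta$ is global, one remedy is to add $P_t\preceq P$ to every program, with $P$ from (12). Then $z_tz_t^\top\preceq P_{t-1}\preceq P$, and the offline solution remains feasible.

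## VI. Conclusions

We have identified three regimes for the online SDP of [1], with lifespans of order $\epsilon^{-1}$, of order $\epsilon^{-2}$, and infinite. They correspond to Dini continuity, square-Dini continuity, and continuity alone. We have not proved that $\Gamma=\infty$ for every regular pair with a real pole, nor have we classified all nonregular pairs.

## Appendix

### A. Proof of Proposition 1

Let $D=K'-K$, $F'=A+BK'$, $G=I+B^\top SB$, and $M=P'-I-F'P'F'^\top\succeq0$. Since $K+B^\top SF=0$, completing the square gives
$$K'^\top K'+F'^\top SF'=S-I+\Lambda+D^\top GD.$$
Multiplying by $P'$ and taking traces, we obtain
$$\gamma(K',P')=\operatorname{tr}S+\langle\Lambda,P'\rangle+\langle S,M\rangle+\operatorname{tr}(GDP'D^\top).$$
Part (a) follows because $G\succeq I$ and $P'\succeq I$.

For (b), let $P'\succeq zz^\top$ and $w=P^{-1}z$. By (4),
$$\langle\Lambda,P'\rangle\ge\mu(w^\top z)^2=\langle\Lambda,P\rangle.\tag{13}$$
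Thus $(K,P)$ is optimal. Any minimizer has $D=0$ and $M=0$. Since $F$ is Schur, it also has $P'=P$. ∎

### B. Proof of Proposition 2

As $p$ increases from $1$ to $\infty$, $\beta$ increases from $0$ to $1/a$. The stated matrices satisfy $P=I+FPF^\top$. With $S=\operatorname{diag}(s_1,\ 2/\beta-1)$, the remaining equations in (2) hold for
$$\Lambda=\operatorname{diag}\big(5-2\beta-s_1,\ \ 2-2/\beta+a^2s_1\big).$$

Define $g_a(\beta)=a^2(5-2\beta)+2-2/\beta$. On $(0,1/a)$ this function increases strictly from $-\infty$ to $5a^2-4a+2>0$. Let $p_*(a)$ correspond to its zero, so that $g_a\ge0$ for $p\ge p_*(a)$.

The choice $s_1=5-2\beta$ gives $\Lambda=g_ae_2e_2^\top$. The choice $s_1=(2/\beta-2)/a^2$ gives $\Lambda=a^{-2}g_ae_1e_1^\top$. In both cases $S\succ0$, because $\beta<1$.

If $p=p_*(a)$, then $\Lambda=0$. Otherwise $z^\top P^{-1}z=1$, and we choose the $\Lambda$ supported on the axis of $z$. In either case (4) holds, and Proposition 1 applies.

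Finally, $g_1(\beta_0)=0$. For $1\le a\le3/2$, we have $\beta_0<1/a$ and $g_a(\beta_0)\ge0$, which gives the last claim. ∎

### C. Proof of Proposition 3

The stabilizable pairs form an open set. It is connected, being the image of $(F,B,K)\mapsto(F-BK,B)$ with $F$ Schur. On this set, $S_*,F_*,P_*$ are analytic by the implicit function theorem. We use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

Condition (R1) holds almost everywhere. The determinant in (R3) is analytic, and it is nonzero when $\bar B=0$ and $\bar A$ is Schur. Hence (R3) holds almost everywhere.

Where (R3) holds, we can solve the second equation of (2), with $\Lambda=0$, for $S$ as a smooth function of $F$. Then $F\mapsto(I+\bar B\bar B^\top S)F$ is a local right inverse of $\bar A\mapsto F_*$. The latter map is therefore a submersion. Since almost every matrix satisfies (R2), so does $F_*$ for almost every pair.

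For (R4), consider triples $(F,W,\mathcal T)$ of two matrices and a linear map. Call a triple *bad* if there are nonzero complex vectors $e,v$ with $Fe\in\mathbb Ce$ and
$$\mathcal T\big((We)v^\top+v(We)^\top\big)=0.$$
The bad triples form a closed algebraic set, because projection along a projective variety preserves algebraic sets [12]. By analyticity, it suffices to find one pair for which $(F_*,P_*^{-1},\mathcal T)$ is not bad.

Take $\bar A=\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i\in(0,1)$, and $\bar B=s\mathbf 1e_1^\top$, where $\mathbf 1$ is the all-ones vector. As $s\to0$, we have $F_*\to\bar A$, and $P_*$ tends to a diagonal matrix. The $k$th entry in the first row of $s^{-1}\mathcal TN$ tends to
$$\lambda_k\sum_i\frac{N_{ik}}{1-\lambda_i\lambda_k}.$$
For $N=e_jv^\top+ve_j^\top$, vanishing of the entries $k\ne j$ forces $v(k)=0$. Vanishing of the $j$th entry then forces $v=0$. The limit triple is not bad. Badness is a closed condition invariant under scaling $\mathcal T$, so the triples for small $s\neq0$ are not bad either. ∎

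### D. Proof of Proposition 4

The case $x_0=0$ is trivial, so assume $x_0\ne0$. For $(Z,\Lambda)$ near $(\bar Z,0)$, the solution of (2) is analytic in $(Z,\Lambda)$. We write it as $K(Z,\Lambda)$, $P(Z,\Lambda)$, and so on, and set $J=\operatorname{tr}S$. Differentiating the Riccati equation gives
$$D_\Lambda K(\bar Z,0)N=(I+\bar B^\top S_*\bar B)^{-1}\mathcal TN.\tag{14}$$

*Step 1: $\mathcal T(\zeta\zeta^\top)\ne0$ for every nonzero $\zeta\in\mathbb C^n$.* Suppose otherwise. For a column $b$ of $\bar B$, let $g_k=\zeta^\top F_*^kb$. Since $F_*$ is invertible, we obtain
$$\sum_{k\ge0}g_kg_{k+j}=0\qquad\text{for all }j\ge0.$$
The function $g(\lambda)=\sum_kg_k\lambda^k$ is analytic near the closed unit disc, and these identities say that $g(\lambda)g(1/\lambda)=0$ on the unit circle. Thus $g\equiv0$. This holds for every column, so controllability gives $\zeta=0$.

By (14) and compactness, it follows that
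$$K(\bar Z,\Lambda)\ne K_*\quad\text{for all sufficiently small rank-one }\Lambda\succeq0.\tag{15}$$

*Step 2: form of the minimizers.* We claim that for every small $\delta>0$ there is $\eta\in(0,\delta)$ with the following property. Suppose $\epsilon_s\le\eta$ for $s\le t$, and $\gamma_s\le\gamma_*+\eta$ for $s<t$. Then, for all $s\le t$,
$$(K_s,P_s)=(K,P)(Z_s,\Lambda_s),$$
where $\Lambda_s$ satisfies (4) with $z=z_s$ and $\mu\le\delta$.

At $s=0$, take $\Lambda_0=0$. For $s\ge1$, compactness and uniqueness of the LQR minimizer show that $P_{s-1}$ is close to $P_*$ when $\eta$ is small. The earlier closed-loop matrices are close to $F_*$ and hence invertible, so $x_s\ne0$. Therefore $z_s$ is close to the ellipsoid $\Sigma=\{z:z^\top P_*^{-1}z=1\}$.

For $(Z,z)$ near $\{\bar Z\}\times\Sigma$ and small $\mu$, use the implicit function theorem to solve
$$\Lambda=\mu ww^\top,\qquad w=P(Z,\Lambda)^{-1}z.$$
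Set $\psi(Z,z,\mu)=z^\top w=w^\top Pw$.

Take $Z=\bar Z$, $z\in\Sigma$ and $\mu=\delta$. By (3), (15) and LQR optimality,
$$J+\delta w^\top P_*w<\gamma_*\le J+\delta w^\top Pw.$$
Consequently, $\psi>w^\top P_*w\ge(w^\top z)^2=\psi^2$, and so $\psi<1$. By compactness, $\psi(Z_s,z_s,\delta)<1$ for small $\eta$.

If $\psi(Z_s,z_s,0)\le1$, choose $\mu=0$. Otherwise, choose $\mu\in(0,\delta)$ with $\psi=1$. Proposition 1 proves the claim.

We work under the hypotheses of this claim in Steps 3–5. In particular, $\|\Lambda_s\|$, $\|F_s-F_*\|$ and $\|P_s-P_*\|$ are $O(\delta)$.

*Step 3: a dissipation inequality.* Define
$$H(Z,\Lambda)=J(Z,\Lambda)-J(\bar Z,\Lambda),\qquad E_s=J(\bar Z,\Lambda_s)+\langle\Lambda_s,P_s\rangle.$$
Then $\gamma_s=E_s+H(Z_s,\Lambda_s)$, and
$$E_0=\gamma_*,\qquad|\gamma_s-E_s|\le C\epsilon_s,\qquad|E_s-\gamma_*|\le C\|\Lambda_s\|.\tag{16}$$
Let $N_s=\Lambda_s-\Lambda_{s-1}$ and $d_s=\|K(Z_{s-1},\Lambda_s)-K_{s-1}\|$.

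Apply (3) at $(Z_{s-1},\Lambda_s)$ to the pair $(K_{s-1},P_{s-1})$. Since $P_{s-1}\succeq z_sz_s^\top$, (13) gives $\langle\Lambda_s,P_{s-1}\rangle\ge\langle\Lambda_s,P_s\rangle$. Thus
$$E_{s-1}+H(Z_{s-1},\Lambda_{s-1})\ge E_s+H(Z_{s-1},\Lambda_s)+d_s^2.$$
The derivative of $H(Z,\cdot)$ is $O(\|Z-\bar Z\|)$. Using also (14), we obtain
$$E_s-E_{s-1}\le C\epsilon_{s-1}\|N_s\|-d_s^2,\qquad d_s\ge c\|\mathcal TN_s\|-C\delta\|N_s\|.\tag{17}$$

*Step 4: the state stays near the invariant subspaces.* By (R2), $\mathbb R^n$ is a direct sum of invariant lines and planes $\mathcal E_1,\dots,\mathcal E_k$ of $F_*$, with strictly decreasing eigenvalue moduli. Use an inner product in which they are orthogonal and $F_*$ acts on each as a multiple of an isometry.

For $j<k$, let $\rho_{j,s}\in[0,\infty]$ be the ratio of the norms of the components of $x_s$ in $\bigoplus_{i\le j}\mathcal E_i$ and $\bigoplus_{i>j}\mathcal E_i$. Fix a small $\tau>0$. If $\delta$ is small enough, a ratio in $[\tau,1/\tau]$ grows by at least a fixed factor greater than one at the next step. A ratio above $1/\tau$ stays above it.

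Hence, apart from at most $n_0(\tau)$ times, no ratio lies in $[\tau,1/\tau]$. Call such times *good*. At a good time, $x_s/|x_s|$ is within $O(\tau)$ of $\mathcal E_j$, where $j$ is the first index with $\rho_{j,s}>1/\tau$, or $j=k$ if there is none.

*Step 5: two steps from a good time.* Let $s\le t-2$ be good. There is a unit vector $e\in\mathcal E_j$ such that
$$\Lambda_{s+i}=\|\Lambda_{s+i}\|\,w_iw_i^\top,\qquad i=0,1,2,$$
where the unit vector $w_i$ is within $O(\tau+\delta)$ of the normalization $\bar w_i$ of $P_*^{-1}F_*^ie$. Set
$$b_s=\begin{cases}\|N_{s+1}\|+\|N_{s+2}\|,&\mathcal E_j\text{ a line},\\ \|\Lambda_s\|+\|\Lambda_{s+1}\|+\|\Lambda_{s+2}\|,&\mathcal E_j\text{ a plane}.\end{cases}$$
We claim that, for small $\tau$ and $\delta$,
$$\|\mathcal TN_{s+1}\|+\|\mathcal TN_{s+2}\|\ge c\,b_s,\tag{18}$$
with $c$ depending only on $\bar Z$.

For a line, choose signs so that all $w_i$ are close to $\bar w_0$. Each increment has the form
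$$uu^\top-u'u'^\top=\tfrac12\big[(u+u')(u-u')^\top+(u-u')(u+u')^\top\big],$$
where $u+u'$ is zero or has direction close to $\bar w_0$. Condition (R4) gives (18).

For a plane, let $W_i=\bar w_i\bar w_i^\top$. The eigenvalues are neither real nor purely imaginary, so the $\bar w_i$ span three distinct lines in a plane. The $W_i$ are therefore linearly independent.

Suppose $\alpha_0\mathcal TW_0=\alpha_1\mathcal TW_1=\alpha_2\mathcal TW_2$ with $\alpha\ne0$. By Step 1, all $\alpha_i$ are nonzero. Then $\mathcal T$ vanishes on two independent symmetric matrices supported on this plane. Every complex pencil of symmetric $2\times2$ matrices contains a nonzero singular member, which has the form $\zeta\zeta^\top$. This contradicts Step 1.

The map
$$\alpha\mapsto\big(\mathcal T(\alpha_1W_1-\alpha_0W_0),\ \mathcal T(\alpha_2W_2-\alpha_1W_1)\big)$$
is thus injective. Its least singular value is bounded below uniformly in $e$, and remains so when $\bar w_i$ is replaced by $w_i$. This proves (18).

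*Step 6: summation.* Fix $\tau$, then $\delta$, then $\eta$. By (17) and (18), every good $s\le t-2$ satisfies
$$E_{s+2}-E_s\le C(\epsilon_s+\epsilon_{s+1})b_s-c\,b_s^2.\tag{19}$$
Let $\epsilon=\max_{s\le t}\epsilon_s$, and divide $[0,t]$ into blocks of two steps. By (17), the at most $n_0$ blocks with a bad starting time, together with a possible last single step, increase $E$ by at most $C\epsilon$ in total.

Each good block increases $E$ by at most $C(\epsilon_s^2+\epsilon_{s+1}^2)$. If $\chi=0$, all the subspaces are planes, and (19) gives more. Either $E_{s+2}\le E_s$, or $b_s\le C\epsilon$ and then $E_{s+2}\le\gamma_*+C\epsilon$ by (16).

For both values of $\chi$, we conclude that $\gamma_t\le\gamma_*+C\sigma_t$. With $\eta_0=\eta/\max\{1,C\}$, induction on $t$ verifies the hypotheses of Step 2. ∎

### E. Proof of Proposition 5

We first design the closed loop and then recover the plant matrices. All estimates are uniform along the arc, and $h_*$ is taken small.

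*Directions.* Set $\theta_0=0$ and $\theta_{t+1}=\min\{1,\theta_t+h_t^2\}$, so that $\theta_{t_1}=1$. Since $n\ge2$, we can choose a $C^1$ family of unit vectors $v^\theta\perp z^\theta$. Let $\zeta_t$ be the positive multiple of
$$z^{\theta_t}+(-1)^th_tv^{\theta_t}$$
with $\zeta_t^\top(P^{\theta_t})^{-1}\zeta_t=1$. Let $\ell_t$ be the component of $\zeta_{t+1}$ orthogonal to $\zeta_t$. The signs alternate and $h_{t+1}\le h_t$, so $ch_t\le|\ell_t|\le Ch_t$. Also,
$$\zeta_{t+1}^\top(P^{\theta_t})^{-1}\zeta_{t+1}=1+O(h_t^2).$$

*Certificates.* Define
$$P_t^{-1}=(P^{\theta_t})^{-1}+c_t(\ell_t\zeta_t^\top+\zeta_t\ell_t^\top).$$
The added quadratic form vanishes at $\zeta_t$ and equals $2c_t|\ell_t|^2\zeta_t^\top\zeta_{t+1}$ at $\zeta_{t+1}$. A choice $c_t=O(1)$ therefore gives
$$\zeta_t^\top P_t^{-1}\zeta_t=\zeta_{t+1}^\top P_t^{-1}\zeta_{t+1}=1,\qquad P_t=P^{\theta_t}+O(h_t).\tag{20}$$

*Closed-loop matrices.* Invertibility of $F^\theta$ gives $P^\theta\succ I$, and
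$$U^\theta=(P^\theta-I)^{-1/2}F^\theta(P^\theta)^{1/2}$$
is orthogonal. It maps the line of $(P^\theta)^{-1/2}z^\theta$ to that of $(P^\theta-I)^{-1/2}z^\theta$. Composing $U^{\theta_t}$ with a rotation through an angle $O(h_t)$, we obtain an orthogonal $U_t$ that maps the line of $P_t^{-1/2}\zeta_t$ to that of $(P_t-I)^{-1/2}\zeta_{t+1}$. Set
$$F_t=(P_t-I)^{1/2}U_tP_t^{-1/2}.$$
Then $P_t=I+F_tP_tF_t^\top$, the vector $F_t\zeta_t$ is parallel to $\zeta_{t+1}$, and $F_t=F^{\theta_t}+O(h_t)$.

*Plant matrices.* Let $\Lambda_t=\mu^{\theta_t}P_t^{-1}\zeta_t\zeta_t^\top P_t^{-1}$, which is within $O(h_t)$ of $\Lambda^{\theta_t}$. Since $\mathcal R_{F^\theta,S^\theta}$ is invertible, the second equation of (2) at $(F_t,\Lambda_t)$ has a solution $S_t=S^{\theta_t}+O(h_t)\succ0$. Define
$$A_t=(I+\bar B\bar B^\top S_t)F_t=\bar A+O(h_t).$$

*Verification.* Take $x_0$ parallel to $\zeta_0$. Since $\Lambda_0=0$, Proposition 1 identifies the unique minimizer at time zero as $(-\bar B^\top S_0F_0,P_0)$. Inductively, $x_t$ is parallel to $\zeta_t$, and (20) at time $t-1$ gives $z_t=\pm\zeta_t$. Thus (4) holds, and the unique minimizer is $(-\bar B^\top S_tF_t,P_t)$.

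The ratio $|x_{t+1}|/|x_t|$ is within $O(h_t)$ of the modulus of the eigenvalue of $F^{\theta_t}$ associated with $z^{\theta_t}$. These moduli form a compact subset of $(0,1)$. Finally, $\gamma_{t_1}$ is within $O(h_*)$ of the final cost of the arc, so it exceeds $\bar\gamma$. ∎

### F. Proof of Proposition 6

For the first claim, continue a simple real eigenvalue of $F_*$ to $F(\bar Z,\Lambda)$. Let $z(\Lambda)$ be a smoothly chosen eigenvector with $z^\top P^{-1}z=1$. The implicit function theorem solves $\Lambda=\mu P^{-1}zz^\top P^{-1}$ for small $\mu\ge0$. By (R2) and (R3), this gives a resting arc. By (15), its final gain differs from $K_*$, so its final cost exceeds $\gamma_*$.

For the second claim, consider matrices $F$ near $\{\lambda e_1e_1^\top:1/3\le\lambda\le4/3\}$. Let $\lambda$ be the dominant eigenvalue, $\Pi$ its spectral projector, and $e$ its eigenvector with $e(1)=1$. Put $R=F-\lambda\Pi$, which is small, and define
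$$\tilde P=I+\sum_{k\ge1}\Big(\lambda^k\big(\Pi(R^\top)^k+R^k\Pi^\top\big)+R^k(R^\top)^k\Big),\qquad w(F)=\tilde P^{-1}e.$$
Both are smooth in $F$, including across $\lambda=1$. For $\lambda<1$, the Gramian of $F$ is
$$P=\tilde P+\frac{\lambda^2}{1-\lambda^2}\Pi\Pi^\top.$$
Hence $Pw$ is parallel to $e$.

Prescribe $S_{11}=s\in[1/2,5]$, and set $F=(I+\bar B\bar B^\top S)^{-1}\bar A$. Regard
$$S=I-\nu\,w(F)w(F)^\top+F^\top(S+S\bar B\bar B^\top S)F\tag{21}$$
as an equation for $\nu\in\mathbb R$ and the other entries of the symmetric matrix $S$.

At $\bar Z=Z^\circ$, we have $F=\frac2{1+s}e_1e_1^\top$ and $w=e_1$, whatever those other entries are. Equation (21) is then affine in the unknowns, with invertible linear part. Its solution is
$$S=\operatorname{diag}(s,I),\qquad\nu=\frac{1+4s-s^2}{1+s},\qquad\lambda=\frac2{1+s}.$$
Furthermore,
$$\mathcal R_{F,S}X=X-\frac{4(1+2s)}{(1+s)^2}X_{11}e_1e_1^\top.$$
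This map is invertible, since the scalar coefficient exceeds one on $[1/2,5]$.

By the implicit function theorem, the solution persists on this interval, $C^1$-close, for every $\bar Z$ near $Z^\circ$. Thus there are $s_1$ near $1$ and $s_0$ near $2+\sqrt5$ with $\lambda(s_1)=1$ and $\nu(s_0)=0$, such that $0<\lambda<1$ and $\nu\ge0$ on $(s_1,s_0]$.

On this interval $F$ is Schur, and it is invertible whenever $\bar A$ is. Set $z=Pw/\sqrt{w^\top Pw}$ and $\mu=\nu\,w^\top Pw$. Then (2) and (4) hold, and $z$ is a normalized eigenvector of $F$. Decreasing $s$ from $s_0$ toward $s_1$ therefore gives resting arcs. Their final costs are at least $\operatorname{tr}P\ge(1-\lambda^2)^{-1}$, which tends to infinity. ∎

## References

[1] X. Dai, "Semi-definite programs for online control of nonlinear systems with stability guarantees," arXiv:2604.16991, 2026.

[2] T. Çimen, "State-dependent Riccati equation (SDRE) control: A survey," in *Proc. IFAC World Congress*, 2008.

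[3] C. De Persis and P. Tesi, "Low-complexity learning of linear quadratic regulators from noisy data," *Automatica*, vol. 128, 2021.

[4] T. Dai and M. Sznaier, "Nonlinear data-driven control via state-dependent representations," in *Proc. IEEE CDC*, 2021.

[5] G. Qu, Y. Shi, S. Lale, A. Anandkumar, and A. Wierman, "Stable online control of linear time-varying systems," in *Proc. L4DC*, 2021.

[6] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[7] Y. Xie, J. Berberich, and F. Allgöwer, "Adaptive data-driven min-max MPC for linear time-varying systems," arXiv:2603.06536, 2026.

[8] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, 2004.

[9] Z. Benzaid and D. A. Lutz, "Asymptotic representation of solutions of perturbed systems of linear difference equations," *Stud. Appl. Math.*, vol. 77, 1987.

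[10] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

[11] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," arXiv:1806.07104, 2018.

[12] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013.
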